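# Nearly tight bounds on the number of breakpoints in the robust mean absolute deviation problem on networks with linear vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of [10] for the minmax regret mean absolute deviation location problem, with node weights linear in one parameter, constructs two functions explicitly: the optimal value as a function of the parameter, and the maximum regret as a function of the location. In [2], its running time for $n$ nodes and $m$ edges was reduced to roughly $n^3$ on paths, $n^4$ on trees, and $m^2n^3$ on general networks. We ask how many breakpoints the two functions can actually have. On paths, trees and general networks, respectively, the maximum regret can have $\Omega(n^3)$, $\Omega(n^4\alpha(n))$ and $\Omega(m^2n^3\alpha(n))$ breakpoints, where $\alpha$ is the inverse Ackermann function. The optimal value can have $\Omega(n^2)$, $\Omega(n^2\alpha(n))$ and $\Omega(mn^2\alpha(n))$ breakpoints, and the last two bounds are tight within a factor $O(2^{\alpha(n)})$. Hence all three time bounds of [2] are optimal within a factor $O((\log^*n)^2\log n)$ among algorithms that construct the maximum regret function. No lower bound is claimed for algorithms that only find its minimum.

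**Key words:** minmax regret, equitable location, parametric optimization, lower bounds, Davenport–Schinzel sequences.

# 1 Introduction

When the demands in a location problem are uncertain, the minmax regret criterion asks for a site whose largest possible loss against the best site is as small as possible [1, 9]. One model of uncertainty makes all demands linear functions of a common parameter $t$, such as time [8, 10]. López-de-los-Mozos, Puerto and Rodríguez-Chía [10] studied this model for the mean absolute deviation of the customer–facility distances, a classical equity measure [3, 11]. Their algorithm first constructs the optimal value $F^*(t)$, then constructs the maximum regret $R(x)$ at every point $x$ of the network, and finally reads off the minimum of $R$.

Averbakh, Berman and Leal [2] lowered the complexity bound of this algorithm by a factor of about $n^4$ on trees, and by more on paths and general networks. Their gains come from showing that $F^*$ and $R$ are envelopes of far fewer arcs than had been estimated. This raises the question of where such counting must stop. How many breakpoints can $F^*$ and $R$ really have? In particular, how often can the most equitable location change while the population drifts linearly?

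For the median objective the answer to the last question is small. Some node is always optimal and the total weighted distance from each node is linear in $t$, so at most $n-1$ changes are needed. Trajectories of optimal locations on trees were studied in [7] for changing demands and in [4] for a changing norm. Lower bounds on numbers of breakpoints have a long history in parametric optimization (e.g., [5, 6]), but we know of none for the present problem.

We answer the question up to slowly growing and logarithmic factors. The table gives worst-case bounds. Its last column also bounds the number of breakpoints of $R$ from above.

| Network | Breakpoints of $F^*$, lower bound | Breakpoints of $F^*$, upper bound | Breakpoints of $R$, lower bound | Running time in [2] |
|---|---|---|---|---|
| path | $\Omega(n^2)$ | $O(n^2\alpha(n)2^{\alpha(n)})$ | $\Omega(n^3)$ | $O(n^3(\log^*n)^2\log n)$ |
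| tree | $\Omega(n^2\alpha(n))$ | $O(n^2\alpha(n)2^{\alpha(n)})$ | $\Omega(n^4\alpha(n))$ | $O(n^4(\log^*n)^2\log n)$ |
| general | $\Omega(mn^2\alpha(n))$ | $O(mn^2\alpha(n)2^{\alpha(n)})$ | $\Omega(m^2n^3\alpha(n))$ | $O(m^2n^3(\log^*n)^2\log n)$ |

The lower bounds are our main results; the upper bounds for $F^*$ are a small refinement of those in [2]. In all our instances the total weight is constant and at most five node weights depend on $t$. In the tree instances the optimal location must move at least a fifth of the diameter $\Omega(n^2\alpha(n))$ times. In the general instances it must do so $\Omega(mn^2\alpha(n))$ times.

The factor $\alpha(n)$ comes from the segments of Wiernik and Sharir [15]. Eppstein [6] used these segments earlier to obtain a lower bound for parametric minimum spanning trees.

# 2 Notation and the problem

We follow the notation of [2, 10].

- $N$ is a connected network with nodes $v_1,\dots,v_n$ and $m$ edges of positive real length. The letter $N$ also stands for its set of points, and $d$ is the shortest-path distance.
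- The weight $w_i(t)\ge0$ of $v_i$ is linear in $t\in[t^-,t^+]$, and $W(t)=\sum_iw_i(t)>0$.
- $M(x,t)=\frac1{W(t)}\sum_iw_i(t)d(v_i,x)$ is the mean distance.
- $F(x,t)=\frac1{W(t)}\sum_iw_i(t)|d(v_i,x)-M(x,t)|$ is the mean absolute deviation.
- $F^*(t)=\min_{x\in N}F(x,t)$ and $R(x)=\max_{t\in[t^-,t^+]}(F(x,t)-F^*(t))$.
- $[i:j]=\{i,i+1,\dots,j\}$.

Problem MMR-MAD is to minimize $R$ over $N$.

A *breakpoint* of a function on an interval is an interior point where the function is not differentiable. It is *concave* if both one-sided derivatives exist and the left one is larger. Breakpoints of $R$ are counted in the interiors of edges.

A *relocation interval* is a time interval such that every minimizer of $F(\cdot,t)$ at its beginning is at distance at least $\operatorname{diam}(N)/5$ from every minimizer at its end. Relocation intervals that are counted together must have disjoint interiors.

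We use three known results.

- The lower envelope of $k$ continuous functions defined on intervals, any two of which meet at most $s$ times, has $O(\lambda_{s+2}(k))$ pieces. Here $\lambda_s(k)$ is the maximum length of a Davenport–Schinzel sequence of order $s$ on $k$ symbols [14].
- $\lambda_5(k)=\Theta(k\alpha(k)2^{\alpha(k)})$ [13].
- There are $k$ segments in the plane along whose lower envelope the lowest segment changes $\Omega(k\alpha(k))$ times [15].

It is shown in [2] that $F^*$ is the lower envelope of $O(n^2)$ arcs on a tree and of $O(mn^2)$ arcs on a general network. Apart from single points, each arc gives the values of $F$ along a curve $x=x(t)$ on which all $d(v_i,x)$ are linear in $x$ and no difference $d(v_i,x)-M(x,t)$ changes sign. There are two kinds of curves. On the first, $x(t)$ is constant. On the second, $M(x,t)=d(v_j,x)$ for some $j$, and $x(t)$ is a ratio of linear functions.

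**Observation 1.** $F^*$ has $O(n^2\alpha(n)2^{\alpha(n)})$ breakpoints on a tree and $O(mn^2\alpha(n)2^{\alpha(n)})$ breakpoints on a general network.

**Proof.** Along an arc, $WF=\sum_i\pm w_i(t)(d(v_i,x)-M(x,t))$ with fixed signs. If $x$ is constant, then $M$ is a ratio of linear functions of $t$. If $M=d(v_j,x)$, then the sum has degree at most one in each of $x$ and $t$. In both cases $WF$ is a quadratic in $t$ divided by a linear function. Thus two arcs meet at most three times, unless they lie on the same curve, in which case we break ties by index. The envelope therefore has $O(\lambda_5(n^2))$ or $O(\lambda_5(mn^2))$ pieces. Finally, $\alpha(n^4)\le\alpha(n)+O(1)$. $\square$

Section 3 describes the lower bound construction informally, and Section 4 prepares its parts. Section 5 treats paths and trees, Section 6 treats general networks, and Section 7 concludes.

# 3 A sketch of the ideas

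Place two clusters of customers of equal total weight at the ends of a long edge, called a bridge. Only locations near the middle of the bridge can be optimal. Let $y$ and $z$ measure the mean distance $M$ relative to the distances to the left and the right cluster. Then $WF$ is a term in $y$ contributed by the left cluster plus a term in $z$ contributed by the right one. Two changing weights produce the constraint $y+z=t$.

We design the right cluster so that, most of the time, the optimal $z$ is an integer close to $t$. Then $y=t-z$ runs through the same short interval once per unit of time. Any pattern of breakpoints stored in the left cluster is therefore repeated in $F^*$ about $n$ times.

In a tree we use about $n$ left clusters, each storing one Wiernik–Sharir segment. In a general network each cluster has many entry points, called ports, and every left port is joined to every right port. The left ports multiply the size of the pattern, and the right ports multiply the number of repetitions.

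To make $R$ complicated, we add a group of customers called the probe, which changes $WF$ only by a constant near the optimal locations. On about $n$ other stretches of each bridge, the probe turns $F(x,\cdot)$ into a sharp downward parabola. As $x$ crosses a stretch, the peak of the parabola crosses the whole time interval, and the worst scenario jumps over every concave breakpoint of $F^*$. Each bridge thus carries about $n$ times as many breakpoints of $R$ as we have built into $F^*$.

# 4 The building blocks

## 4.1 Repeating a pattern.

Let $h$ be the function that equals $z^2/2$ at the integers and is linear between consecutive integers. For every integer $j$,
$$h(z+j)=h(z)+jz+j^2/2. \tag{1}$$
Also $h(z)\ge|z|/2$, with equality on $[-1,1]$. All other piecewise linear functions below have finitely many breakpoints.

A family $g_1,\dots,g_k$ of convex piecewise linear functions on $\mathbb R$ is *flat* if all their slopes lie in $(-1/4,1/4)$. Given a flat family and a positive integer $J$, put $g=\min_ug_u$ and
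$$f(t)=\min_{z\in[0,J]}\{h(z)-tz+g(t-z)\},\qquad t\in[0,J]. \tag{2}$$
The function $f$ is Lipschitz continuous.

**Lemma 1.** a) If $j\in[0:J-1]$ and $t\in[j,j+1/4]$, then the minimum in (2) is attained only at $z=j$. Hence $f(t)=j^2/2-jt+g(t-j)$.

b) If $k=1$ and $g$ has $p$ breakpoints, all in $(0,1/4)$, then $f$ has at least $J(p-1)$ concave breakpoints.

**Proof.** a) By (1),
$$(h(z)-tz)-(h(j)-tj)=h(z-j)+(j-t)(z-j)\ge|z-j|/4.$$
By flatness, $|g(t-z)-g(t-j)|<|z-j|/4$ for $z\ne j$.

b) Let $y_1<\dots<y_p$ be the breakpoints of $g$ and $s_0<\dots<s_p$ its slopes. Fix $j\in[0:J-1]$ and write $t=j+1/2-\theta$ with $\theta\in(s_0,s_p)$. All points $t-y_i$ lie in $(j,j+1)$, where $h(z)-tz=\theta z-j(j+1)/2$. If $\theta\in[s_{i-1},s_i]$, then the convex function minimized in (2) has a zero subgradient at $z=t-y_i$. Therefore
$$f(t)=\theta t-j(j+1)/2+\min_i\{g(y_i)-\theta y_i\}.$$
The last term has concave breakpoints at $\theta=s_1,\dots,s_{p-1}$, and the other terms are smooth. Different $j$ give different values of $t$. $\square$

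## 4.2 The patterns.

A *switch* of a flat family is an interval $[y',y'']\subset(0,1/4)$ with two properties:

- the minimum of $g_u$ over $u$ is attained by a single index at $y'$, and by a different single index at $y''$;
- $g$ has a concave breakpoint in $(y',y'')$.

Switches that are counted together must have disjoint interiors.

A *shift family of size $S$* is a family of the form
$$g_u(y)=\sum_{j=1}^3\phi_j(y-\sigma_{uj})+s_uy+c_u, \tag{3}$$
where $\phi_1,\phi_2,\phi_3$ are convex and piecewise linear with at most $S$ breakpoints in total. A single convex function with $S$ breakpoints is such a family.

**Lemma 2.** Let $k\ge2$ and $p\ge1$.

a) There is a flat family of $k$ functions, with two breakpoints each, that has $\Omega(k\alpha(k))$ switches.

b) There is a flat shift family of $k$ functions, of size $3p$, that has $\Omega(pk\alpha(k))$ switches.

**Proof.** a) By [15], there are $k$ segments and abscissas $y_0<\dots<y_q$, with $q=\Omega(k\alpha(k))$, such that the lowest segment over $y_i$ is unique and differs from the lowest one over $y_{i-1}$. We may take no $y_i$ to be the abscissa of an endpoint. These properties survive small perturbations, translations and positive rescaling of the axes.

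Hence we may assume that segment $u$ is the graph of $s_uy+c_u$ over $[\sigma_{u1},\sigma_{u2}]\subset(0,1/8)$, that the $2k$ numbers $\sigma_{u1},\sigma_{u2}$ are distinct, and that the slopes $s_u$ are distinct. Put
$$\hat g_u(y)=s_uy+c_u+\operatorname{dist}(y,[\sigma_{u1},\sigma_{u2}]).$$
After a sufficient vertical compression of the segments, $|s_u|<1/8$ for all $u$, and the lowest segment over each $y_i$ gives the unique minimum of $\hat g_u(y_i)$.

Different functions $\hat g_u$ have no slope in common, so they agree at only finitely many points. Thus each interval $(y_{i-1},y_i)$ contains a point $y^*$ such that one function is lowest just to its left and another just to its right. The slope of $\min_u\hat g_u$ changes at $y^*$. At least one of these two functions is linear near $y^*$, because their breakpoints are distinct. It touches $\min_u\hat g_u$ from above at $y^*$, so the breakpoint is concave. The family $g_u=\hat g_u/8$ is as required.

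b) Let $\psi$ agree with $h$ on $[-1,p]$ and have no breakpoints other than $0,\dots,p-1$. Put $\sigma_{u3}=3/4+s_u-\sigma_{u1}-\sigma_{u2}$, which lies in $(3/8,7/8)$, and
$$\tilde g_u(y)=\sum_{j=1}^3\psi(y-\sigma_{uj})+s_uy+c_u-\frac{\sigma_{u2}-\sigma_{u1}+\sigma_{u3}}2 .$$
Let $y\in[0,1/8]$. Since $\psi(z)=|z|/2$ on $[-1,1]$, we have $\tilde g_u(y)=\hat g_u(y)-y/2$. For $i\in[0:p-1]$, identity (1) and the choice of $\sigma_{u3}$ give
$$\tilde g_u(y+i)=\tilde g_u(y)+3iy+3i^2/2-3i/4.$$
The added linear function does not depend on $u$. So the changes of minimizer and the concave breakpoints found in a) recur in each of the $p$ intervals $(i,i+1/8)$. Take $g_u(y)=\varepsilon\tilde g_u(4py)$, with $\varepsilon>0$ small enough for flatness. $\square$

## 4.3 Scanning a function with a parabola.

For $\rho>0$, the Moreau envelope [12] of $f$ is
$$f_\rho(\tau)=\min_{t\in[0,J]}\{f(t)+\rho(t-\tau)^2\},\qquad\tau\in[0,J].$$

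**Lemma 3.** If a Lipschitz function $f$ on $[0,J]$ has at least $q$ concave breakpoints, then $f_\rho$ has at least $q$ breakpoints for all sufficiently large $\rho$.

**Proof.** Surround $q$ concave breakpoints $t_i$ by disjoint intervals $I_i=[t_i-\varepsilon,t_i+\varepsilon]\subset(0,J)$. Let $\Gamma$ be a Lipschitz constant of $f$, and let $\rho>\Gamma/\varepsilon$. A minimizer $t$ for $\tau$ satisfies $\rho(t-\tau)^2\le f(\tau)-f(t)\le\Gamma|t-\tau|$, so $|t-\tau|<\varepsilon$. The point $t_i$ is never a minimizer, since the left derivative there exceeds the right one.

Consider the set of $\tau\in I_i$ having a minimizer $t\le t_i$, and the set of those having a minimizer $t\ge t_i$. These sets are closed and cover $I_i$, and each contains an endpoint of $I_i$. Hence they have a common point $\tau$, which has two different minimizers. At this point two parabolas with different derivatives touch $f_\rho$ from above, so $f_\rho$ is not differentiable there. $\square$

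## 4.4 Clusters.

A *cluster* consists of $k$ *ports* and of weighted customers divided into *groups*. Customer $i$ of group $j$ has a real *offset* $a_{ui}=a_i+\sigma_{uj}$ from port $u$. Thus a change of port shifts each group rigidly. The *mass* of the cluster is $\sum_iw_i$. Its *moment* at port $u$ is $\sum_iw_ia_{ui}$, and its *profile* at port $u$ is
$$P_u(y)=\sum_iw_i|y-a_{ui}|.$$

**Observation 2.** Consider a cluster with $S$ customers and at most seven groups. For all large $D$, it can be drawn as a connected network with $O(S+k)$ nodes and edges in which customer $i$ is at distance $D+a_{ui}$ from port $u$. If $k=1$, the network can be a path with the port at one end.

**Proof.** The case $k=1$ is immediate. In general, create a hub for each group $j$ and join it to each port $u$ by an edge of length $D/2+\sigma_{uj}$. Attach to the hub a path on which customer $i$ of the group lies at distance $D/2+a_i$. Any other route from a port to a hub uses at least three port–hub edges, so the direct edge is shortest for large $D$. Ports and hubs get weight zero, and customers at the same point are merged. $\square$

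**Lemma 4.** Let $g_1,\dots,g_k$ be a shift family of size $S$, not necessarily flat, and let $Y>0$. For all large $\omega$, and then all large $C$, there is a cluster with $k$ ports, at most six groups and at most $S+k+1$ customers, which has mass $\omega$, has moment zero at every port, and satisfies
$$P_u(y)\ge g_u(y)+C\quad\text{for all }y,\qquad\text{with equality for }|y|\le Y.$$

**Proof.** A convex piecewise linear function is a sum $\sum_iw_i|y-a_i|$ over its breakpoints, with $w_i>0$, plus a linear function. Absorb the linear parts of $\phi_1,\phi_2,\phi_3$ into $s_u$ and $c_u$. The sum in (3) is then the profile of three groups.

Let $s^{(1)}<s^{(2)}<\cdots$ be the distinct values of $s_u$. Take a convex function $\phi_4$ with fewer than $k$ breakpoints and with slope $s^{(i)}$ on $[(2i-1)Y,(2i+1)Y]$. Put $\sigma_{u4}=-2iY$ if $s_u=s^{(i)}$. Then $\phi_4(y-\sigma_{u4})$ is linear with slope $s_u$ on $[-Y,Y]$ and lies nowhere below that line. Removing the linear part of $\phi_4$, of slope $s$ say, leaves the profile of a fourth group. For suitable constants $c'_u$, the profile of the four groups is at least $g_u(y)-sy-c'_u$, with equality on $[-Y,Y]$. Let $\nu_u$ be their moment at port $u$.

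Add two groups of one customer each. Choose their weights $\omega^-,\omega^+$ so that $\omega^--\omega^+=s$ and the total mass is $\omega$. Both weights are positive for large $\omega$. Give these customers the offsets
$$a_u^-=-\frac{C+c'_u+\nu_u}{2\omega^-},\qquad a_u^+=\frac{C+c'_u-\nu_u}{2\omega^+}.$$
Their moment is $-\nu_u$. Their profile is at least
$$\omega^-(y-a_u^-)+\omega^+(a_u^+-y)=sy+C+c'_u,$$
with equality on $[a_u^-,a_u^+]$. For large $C$ this interval contains $[-Y,Y]$. $\square$

# 5 Lower bounds for the tree case

## 5.1 The construction.

Fix a flat family $g_1,\dots,g_k$ and positive integers $p$ and $r$. There will be $K$ left clusters and one right cluster with $r$ ports. In this section $K=k$ and $r=1$, but we describe the right cluster for any $r$ because Section 6 needs it. Put
$$J=pr,\qquad[t^-,t^+]=[0,J],\qquad\kappa=2K-1,\qquad\gamma=\frac{\kappa}{2K},\qquad Y=\kappa J.$$
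Suppose that the function $f$ in (2) has at least $q$ concave breakpoints. Fix $Q$ so that Lemma 3 applies with $\rho=\gamma Q$. Next choose $\omega$, and put
$$\mu=\kappa\omega,\qquad L=\mu/Q.$$
We take $\omega$ large enough for the applications of Lemma 4 below, and so that $\mu\ge Y$ and $L\ge10pJ$.

**The left clusters.** Apply Lemma 4 separately to each function $g_u(y/\kappa)$, with the same $\omega$ and $C$. This gives $K$ clusters, each with one port, mass $\omega$ and moment zero. Their profiles satisfy
$$G_u(y)\ge g_u(y/\kappa)+C,\quad\text{with equality for }|y|\le Y. \tag{4}$$

**The right cluster.** Let $\phi$ agree with $h$ on $[0,p]$, have slope $-(J+1)$ to the left of $0$, and have slope $J+1$ to the right of $p$. The functions
$$h_v(z)=\phi(z-vp)+vpz-(vp)^2/2,\qquad v\in[0:r-1],$$
form a shift family of size $p+1$. By (1), $h_v=h$ on $[vp,(v+1)p]$. Comparing slopes shows that $h_v\ge h$ on $[0,J]$. For $t\in[0,J]$, the slope of $h_v(z)-tz$ is at most $-1$ for $z<0$ and at least $1$ for $z>J$. Since the $g_u$ are flat, it follows that
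$$\min_{u,\,v,\,z\in\mathbb R}\{g_u(t-z)+h_v(z)-tz\}=f(t), \tag{5}$$
and every $z$ that is optimal in (5) is optimal in (2).

Put $\omega_1=QJ(4p+1)$ and apply Lemma 4 to the family $h_v$ with mass $\omega-J-2\omega_1$. Add a seventh group, whose offsets are the same from all ports. It consists of a clock, a probe and a counterweight.

| Part | Weights | Offsets |
|---|---|---|
| clock | $(J-t)/2,\ \ (J+t)/2$ | $-\mu,\ \ \mu$ |
| probe, changing part | $Qt/2,\ \ Q(J-t),\ \ Qt/2$ | $B-3L,\ \ B-L,\ \ B+L$ |
| probe, constant part | $4QJ$ each | $B-4\gamma J(2j-1)$, $\ j\in[1:p]$ |
| counterweight | $\omega_1$ | $-\bar b$ |

Here $\bar b$ is the weighted mean offset of the probe. The probe has mass $\omega_1$, and its changing part has moment $QJ(B-L)$, so $\bar b$ does not depend on $t$. All probe offsets are at least $B-3L$. Choose $B$ so that $B-3L-J$ exceeds $Y$ and the absolute value of every offset in every cluster, apart from the offsets of the probe and the counterweight.

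For $|z|\le Y$, the clock adds $J\mu-tz$ to the profile, and the probe and counterweight together add $2\omega_1\bar b$. By convexity, these expressions are lower bounds for all $z$. So the right cluster has mass $\omega$ and moment $\mu t$ at every port, and for some constant $C'$ its profiles satisfy
$$H_v(z,t)\ge h_v(z)-tz+C',\quad\text{with equality for }|z|\le Y. \tag{6}$$

**The tree.** Draw all clusters as paths by Observation 2, with a common $D$. Finally, choose a large number $\Lambda$. In estimates involving $\Lambda$, the symbol $O(1)$ denotes a quantity bounded independently of $\Lambda$.

Add a node $o$ of weight $(K-1)\omega$. Join it to the port of the right cluster by an edge of length $2\Lambda-D$. Join it to the port of each left cluster by an edge of length $4\Lambda-D$, called a *bridge*.

The result is a tree, and it is a path if $K=1$. All weights are nonnegative on $[0,J]$, and only five depend on $t$. The total weight is the constant $W=2K\omega=\mu+\omega$.

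## 5.2 The optimal value.

Let $x$ be the point of bridge $u$ at distance $\Lambda+\xi$ from $o$. The *core* of the bridge is the part with $|\xi|\le\Lambda/2$. The distances from a core point are:

- $3\Lambda-\xi+a$ to a customer with offset $a$ in left cluster $u$;
- $3\Lambda+\xi+b$ to a customer with offset $b$ in the right cluster;
- $\Lambda+\xi$ to $o$;
- $5\Lambda+\xi+a$ to a customer with offset $a$ in another left cluster.

The masses and moments of the clusters give $M(x,t)=3\Lambda+(1-1/K)\xi+\gamma t$. Define $y=M-(3\Lambda-\xi)$ and $z=M-(3\Lambda+\xi)$. Then
$$z=\gamma t-\xi/K,\qquad y=\kappa(t-z). \tag{7}$$
For large $\Lambda$, the node $o$ contributes $(K-1)\omega(2\Lambda+z)$ to $WF$, and the other left clusters contribute $(K-1)\omega(2\Lambda-z)$. Hence on the core
$$WF(x,t)=A+G_u(y)+H_v(z,t),\qquad A=4(K-1)\omega\Lambda, \tag{8}$$
where $v$ is the port of the right cluster.

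**Lemma 5.** For large $\Lambda$ and all $t\in[0,J]$,
$$WF^*(t)=A+C+C'+f(t).$$
Every optimal location lies in a core, and its triple $(u,v,z)$ attains the minimum in (5).

**Proof.** By (4) and (6)–(8), on the cores we have
$$WF(x,t)\ge A+C+C'+g_u(t-z)+h_v(z)-tz.$$
Equality holds if $z\in[0,J]$, since then $|y|,|z|\le Y$. Every such $z$ belongs to a core point, with $|\xi|\le KJ$. By (5), the minimum of $WF$ over the cores is $A+C+C'+f(t)$, which is $A+O(1)$.

Now let $x$ lie outside the cores. Let $\bar d_u$ and $\bar d_0$ be its weighted mean distances to left cluster $u$ and to the right cluster. If $x$ lies on a bridge or in a left cluster, let $u$ be the corresponding index; otherwise take any $u$. For $u'\ne u$ we have $\bar d_{u'}=d(o,x)+4\Lambda$.

A cluster with mean distance $\bar d$ contributes at least $\omega|\bar d-M|$ to $WF$. Pair each left cluster $u'\ne u$ with a share $\omega$ of the weight of $o$, and pair cluster $u$ with the right cluster. The triangle inequality gives
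$$WF(x,t)\ge A+\omega|\bar d_u-\bar d_0|.$$
On bridge $u$ we have $|\bar d_u-\bar d_0|=2|\xi|+O(1)$, and $|\xi|>\Lambda/2$. At points on no bridge, $|\bar d_u-\bar d_0|\ge2\Lambda-O(1)$. Thus $WF(x,t)\ge A+\omega\Lambda-O(1)$, and $x$ is not optimal. $\square$

## 5.3 The maximum regret.

**Lemma 6.** For large $\Lambda$, the function $R$ has at least $pq$ breakpoints in each core.

**Proof.** Put $\zeta=z-B$, and consider pairs $(x,t)$ with $|\zeta|\le L$. By the choice of $B$, the number $y$ is smaller than all left offsets, and $z$ is larger than all right offsets outside the probe. Therefore
$$G_u(y)=-\omega y=\mu(z-t),\qquad H_v(z,t)=\omega z-\mu t+2\sum_{i\in\text{probe}}w_i(t)\max\{b_i-z,0\},$$
where $b_i$ are the probe offsets.

The changing part of the probe contributes $Qt(L-\zeta)=\mu t-Qt\zeta$ to the last term. With $\theta_j=-8Jj$, the constant part contributes
$$8QJ\sum_{j=1}^p\max\{-4\gamma J(2j-1)-\zeta,\,0\}=Q\max_{j\in[0:p]}\{\theta_j\zeta-\gamma\theta_j^2/2\}.$$
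This holds because the sum of the positive terms of a decreasing sequence is its largest partial sum. By (7), $(\mu+\omega)z=\mu t-2\omega\xi$. After substitution in (8), all terms $\mu t$ cancel:
$$WF(x,t)=A-2\omega\xi+Q\max_{j\in[0:p]}\{(\theta_j-t)\zeta-\gamma\theta_j^2/2\}. \tag{9}$$

Define
$$\eta=-(\xi/K+B)/\gamma,\qquad\tau_j=(\theta_j-\eta)/2.$$
These are nonconstant linear functions of $\xi$ and do not depend on $t$. We have $\zeta=\gamma(t+\eta)$, and completing the square gives
$$(\theta_j-t)\zeta-\gamma\theta_j^2/2=\gamma\left(\eta^2/2-\tau_j^2-(t-\tau_j)^2\right). \tag{10}$$

For $j\in[0:p]$, let $X_j$ be the stretch of the bridge on which $\tau_j\in[0,J]$. Consecutive $\tau_j$ differ by $4J$, so the stretches are disjoint. On them $\xi=O(1)$, so they lie in the core.

Let $x\in X_j$ and $t\in[0,J]$. Then $|\zeta|\le8pJ+2J\le L$, so (9) applies. For $i\ne j$ we have $|\tau_i|\ge3J$, whereas $\tau_j^2+(t-\tau_j)^2\le2J^2$. By (10), the maximum in (9) is attained at index $j$ for every $t$. Lemma 5 now gives, on $X_j$,
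$$WR(x)=-C-C'-2\omega\xi+\gamma Q(\eta^2/2-\tau_j^2)-f_{\gamma Q}(\tau_j).$$
All terms but the last are polynomials in $\xi$. By the choice of $Q$, the last term has at least $q$ breakpoints in each $X_j$. $\square$

## 5.4 Counting the breakpoints.

For a path, take $k=K=1$ and a flat function $g_1$ with $p$ breakpoints, all in $(0,1/4)$. The network has $O(p)$ nodes. Lemma 1b allows $q=p(p-1)$. By Lemmas 5 and 6, $F^*$ has at least $p(p-1)$ breakpoints and $R$ has at least $p^2(p-1)$.

For a tree, take $k=K=p$ and the family of Lemma 2a. Each left cluster has at most four customers, so again there are $O(p)$ nodes. By Lemma 1a, each switch $[y',y'']$ and each $j\in[0:J-1]$ give a concave breakpoint of $f$ in $(j+y',j+y'')$. Thus we can take $q=\Omega(p^2\alpha(p))$. There are $p$ cores, so $R$ has $\Omega(p^4\alpha(p))$ breakpoints.

By Lemmas 1a and 5, the optimal locations at times $j+y'$ and $j+y''$ lie on different bridges and have $\xi=O(1)$. They are $2\Lambda+O(1)$ apart, while the diameter is $8\Lambda+O(1)$. Hence $[j+y',j+y'']$ is a relocation interval.

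Taking $p$ to be a small constant fraction of $n$, we obtain the following result.

**Theorem 1.** For every sufficiently large $n$, there are instances with at most $n$ nodes, constant total weight and at most five nonconstant weights, as follows.

a) A path on which $F^*$ has $\Omega(n^2)$ breakpoints and $R$ has $\Omega(n^3)$ breakpoints.

b) A tree on which $F^*$ has $\Omega(n^2\alpha(n))$ breakpoints, $R$ has $\Omega(n^4\alpha(n))$ breakpoints, and there are $\Omega(n^2\alpha(n))$ relocation intervals.

# 6 Lower bounds for the case of a general network

Take the shift family of Lemma 2b. Use the constants of Subsection 5.1 with $K=1$ and arbitrary $r$, so that $\kappa=1$ and $A=0$. Apply Lemma 4 to the whole family at once. This gives one left cluster with $k$ ports and $O(p+k)$ customers, whose profiles satisfy (4). The right cluster is as before, with $r$ ports and $O(p+r)$ customers.

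Draw both clusters by Observation 2 with a common $D$, and omit the node $o$. Join every left port $u$ to every right port $v$ by a bridge of length $6\Lambda-2D$. The network has $O(p+k+r)$ nodes and $kr+O(p+k+r)$ edges.

On bridge $(u,v)$, let $\xi$ be the signed distance from the midpoint towards $u$, and let the core be the part with $|\xi|\le\Lambda/2$. For large $\Lambda$, a shortest path from a core point to a customer uses no other bridge. The distances to the left and right customers are therefore $3\Lambda-\xi+a$ and $3\Lambda+\xi+b$, with offsets taken from ports $u$ and $v$. So (7) and (8) hold.

At a point outside the cores, the mean distances to the two clusters differ by at least $\Lambda-O(1)$. Hence $WF\ge\omega\Lambda-O(1)$ there. This bound and formulas (7) and (8) are the only facts about the network used to prove Lemmas 5 and 6, so both lemmas remain valid.

The family has $\Omega(pk\alpha(k))$ switches, and by Lemma 1a each recurs $J=pr$ times. Thus we can take
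$$q=\Omega(p^2kr\,\alpha(k)).$$
By Lemma 5, $F^*$ has at least $q$ breakpoints. There are $kr$ cores, so by Lemma 6 the function $R$ has $\Omega(p^3k^2r^2\alpha(k))$ breakpoints.

At the two ends of each recurrence of a switch, the optimal locations lie within $O(1)$ of the midpoints of bridges with different left ports. Their distance is $6\Lambda+O(1)$, and so is the diameter. Each recurrence is therefore a relocation interval.

Given $n\le m\le n^2$, put $p=k=\lfloor\varepsilon n\rfloor$ and $r=\lceil\varepsilon m/n\rceil$ for a small absolute constant $\varepsilon>0$. For large $n$ the network has at most $n$ nodes and at most $m$ edges, and $kr=\Omega(m)$. This proves the following theorem.

**Theorem 2.** For every sufficiently large $n$ and every $m$ with $n\le m\le n^2$, there is a network with at most $n$ nodes and at most $m$ edges on which $F^*$ has $\Omega(mn^2\alpha(n))$ breakpoints, $R$ has $\Omega(m^2n^3\alpha(n))$ breakpoints, and there are $\Omega(mn^2\alpha(n))$ relocation intervals. The total weight is constant, and at most five weights depend on $t$.

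# 7 Conclusion

The orders $n^3$, $n^4$ and $m^2n^3$ obtained in [2] are, up to a factor $O((\log^*n)^2\log n)$, the true worst-case sizes of the maximum regret function. No algorithm that lists its pieces can improve any of these exponents. The optimal value function has worst-case size about $n^2$ on paths and trees and about $mn^2$ on general networks. On trees and general networks its size can be superlinear in the number of arcs that define it, so a Davenport–Schinzel factor in the analysis is unavoidable.

These results bound the size of explicit descriptions. They do not bound the complexity of MMR-MAD itself, since an algorithm that seeks one minimizer of $R$ need not list the breakpoints of either function. Our instances also use weights and lengths of very different magnitudes.

We have not determined the exact slowly growing factors. For $F^*$, the remaining gap is $O(2^{\alpha(n)})$ on trees and general networks and $O(\alpha(n)2^{\alpha(n)})$ on paths.

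# References

[1] I. Averbakh and O. Berman. Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* 12 (2000), 104–110.

[2] I. Averbakh, O. Berman, and M. Leal. Improved complexity results for the robust mean absolute deviation problem on networks with linear vertex weights. Manuscript, November 28, 2016.

[3] O. Berman and E. H. Kaplan. Equity maximizing facility location schemes. *Transportation Science* 24 (1990), 137–144.

[4] M. L. Brandeau and S. S. Chiu. Parametric facility location on a tree network with an $L_p$-norm cost function. *Transportation Science* 22 (1988), 59–69.

[5] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26 (1983), 64–75.

[6] D. Eppstein. Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry* 20 (1998), 463–476.

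[7] E. Erkut and B. C. Tansel. On parametric medians of trees. *Transportation Science* 26 (1992), 149–156.

[8] T. Fujie, Y. Higashikawa, N. Katoh, J. Teruyama, and Y. Tokuni. Minmax regret 1-sink location problems on dynamic flow path networks with parametric weights. arXiv:2011.13569, 2020.

[9] P. Kouvelis and G. Yu. *Robust discrete optimization and its applications.* Kluwer, Boston, 1997.

[10] M. C. López-de-los-Mozos, J. Puerto, and A. M. Rodríguez-Chía. Robust mean absolute deviation problems on networks with linear vertex weights. *Networks* 61 (2013), 76–85.

[11] J. A. Mesa, J. Puerto, and A. Tamir. Improved algorithms for several network location problems with equality measures. *Discrete Applied Mathematics* 130 (2003), 437–448.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93 (1965), 273–299.

[13] S. Pettie. Sharp bounds on Davenport–Schinzel sequences of every order. *Journal of the ACM* 62 (2015), Article 36.

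[14] M. Sharir and P. K. Agarwal. *Davenport–Schinzel sequences and their geometric applications.* Cambridge University Press, New York, 1995.

[15] A. Wiernik and M. Sharir. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete & Computational Geometry* 3 (1988), 15–47.
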